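# Finite Computation of the ℓ₁ Estimator from Polylogarithmically Many Least Squares Problems under Gaussian Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuation methods compute the linear ℓ₁ estimator by following Huber's M-estimator as its threshold decreases. We give a variant that uses a sum of Huber functions with geometrically spaced thresholds. Suppose that there are $n$ centered Gaussian regressors and $m\ge 2n$ observations, and that the errors are independent and identically distributed, with finite variance and a bounded positive density whose logarithmic derivative grows at most linearly. With probability tending to one as $m\to\infty$, uniformly in $n$, the variant returns the exact ℓ₁ estimator after solving at most $\log^5 m$ weighted least squares problems. The earlier bounds known to us for the exact solution of comparable random linear programs grow as a power of the dimension.

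*Keywords:* ℓ₁ estimator, Huber's M-estimator, continuation, linear programming, average-case complexity.

## 1 Introduction

Let $A\in\mathbb R^{n\times m}$ and $b\in\mathbb R^m$ be the data of a regression problem. Write $X=A^T$, with rows $X_1,\dots,X_m$, and let $r=Xx-b$ be the residual vector. The ℓ₁ estimator solves

**[L1]**
$$\text{minimize}\quad \|Xx-b\|_1 .$$

The least squares estimator is obtained from one linear system, whereas [L1] is a linear program. We ask how many least squares problems it takes to solve [L1] exactly. By a *solve* we mean the solution of one linear system with matrix $X^TDX$, where $D$ is diagonal and nonnegative.

The two estimators are joined by the M-estimators of Huber [9], which minimize $\sum_j\phi(r_j,\gamma)$, where
$$\phi(t,\gamma)=\begin{cases}t^2/(2\gamma),&|t|\le\gamma,\\ |t|-\gamma/2,&|t|\ge\gamma .\end{cases}$$
Clark and Osborne [4] trace the piecewise linear path of these estimators as $\gamma$ decreases. Madsen and Nielsen [13] skip parts of the path and regain it by Newton's method. Pınar [17] modified their algorithm to obtain finite termination for all data. He reported good performance on random problems with $m=2n$, and observed that the advantage of skipping had no analytical support.

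The known quantitative results for related methods give powers of the dimension, or worse. Piecewise linear regularization paths can be exponentially long [8, 15], although the Lasso path has polynomial length after random perturbation [12]. For interior point methods on random linear programs of size $m$, Ye [20] obtained $O(\sqrt m\log m)$ iterations with high probability, and Anstreicher, Ji, Potra and Ye [1] obtained $O(m\log m)$ in expectation from an infeasible start. The method of Lee and Sidford [11] takes $\sqrt n$ iterations, up to logarithmic factors in size and accuracy. Portnoy and Koenker [18] exploit random errors when $m$ is much larger than $n$. Recent preprints give polynomial iteration bounds for a smoothing Newton method [6] and a strongly polynomial algorithm, of high degree, for linear programming [21]. Mizuno, Todd and Ye [16] anticipated a logarithmic dependence on dimension, under the heuristic assumption that each iteration meets a uniformly random subspace.

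Our purpose is to prove a polylogarithmic bound under assumptions on the data alone.

**(H1)** We have $m\ge2n$, and the rows of $X$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.

**(H2)** We have $b=Xx^\circ+\xi$. The $\xi_j$ are independent of each other and of $X$, and have a common bounded, positive density $f$ with finite variance. The function $\log f$ is locally absolutely continuous, and $|(\log f)'(t)|\le\Lambda(1+|t|)$ almost everywhere for some $\Lambda$.

Assumption (H2) covers normal, contaminated normal, Laplace and logistic errors, and Student errors with more than two degrees of freedom.

**Theorem 1** *The deterministic algorithm of Section 5 either returns an exact ℓ₁ estimator with a dual certificate or reports failure. Under* (H1) *and* (H2) *the following hold, uniformly in $n$, $\Sigma$ and $x^\circ$.*

*(a) With probability tending to one as $m\to\infty$, it returns the ℓ₁ estimator after at most $\log^5m$ solves.*

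*(b) If $f$ has moments of all orders, the expected number of solves is $O(\log^{9/2}m)$ and the probability of failure is $O(1/m)$. The constants depend only on $f$.*

A linear system can be solved in polylogarithmic parallel arithmetic time with polynomially many processors [5]. Hence so can these linear programs, with probability tending to one.

The algorithm differs from that of Madsen and Nielsen in using $O(\log m)$ thresholds at once. They divide the observations into groups of equal curvature. The weights of the Huber functions are chosen so that every group contributes about equally to a Euclidean bound on the motion of the residuals. Within a group, a conditional rotation symmetry spreads this motion evenly. The symmetry replaces the heuristic of [16].

Several tools are borrowed. The density in Section 4 is a Kac–Rice formula [2], a method applied to empirical risks in [14]. Its expansion over bases recalls the exact distribution of regression quantiles [10]. Continuing a loss quadratically outside a window is a device of Bubeck, Cohen, Lee and Li [3]. The identification of the optimal basis follows the argument of Ye [19].

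Section 2 gives the properties of the estimators, and Section 3 recalls the earlier algorithms. Section 4 contains the probabilistic estimates. Section 5 states the new algorithm and proves Theorem 1.

## 2 Properties

All residuals considered below are unchanged if $X$ is replaced by $X\Sigma^{-1/2}$ and $b$ by $\xi$. We therefore assume that $X$ has independent standard normal entries and that $b=\xi$.

Put $L=\log m$. Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive constants depending only on $f$, and $u\asymp v$ means $cu\le v\le Cu$. In probabilistic statements we assume that $m$ exceeds a constant depending on $f$.

### 2.1 The Data and the ℓ₁ Estimator

Let $h_j=X_j(X^TX)^{-1}X_j^T$ and $C_0^2=E\xi_1^2+1$.

**Lemma 1** *There are a constant $c_0\in(0,1/4]$ and an event $\mathcal D$, determined by the data, with*
$$P(\mathcal D^c)\le P(\|\xi\|>C_0\sqrt m)+e^{-cm},$$
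*on which the following hold.*

*(a) $\|X\|\le2\sqrt m$ and $\|b\|\le C_0\sqrt m$.*

*(b) $\|Xx\|_1\ge c_0m\|x\|$ and $\|Xx-b\|_1\ge c_0m$ for all $x$.*

*(c) Every $h_j$ is at most $3/5$, and $\sum_{j\in J}h_j\le n/16$ whenever $|J|\le c_0m$.*

*Proof:* The bound on $\|X\|$ is standard [7]. It gives $\|X(x-x')\|_1\le2m\|x-x'\|$.

For a fixed unit vector $x$, the density of $Xx$ is at most $C^m$. For any fixed $x$, so is that of $Xx-b$. The ℓ₁ ball of radius $3\eta m$ has volume at most $(6e\eta)^m$. The unit sphere of $\mathbb R^n$, or a ball of constant radius, has an $\eta$-net of at most $(C/\eta)^{m/2}$ points. For a small constant $\eta$, a union bound proves the first inequality in (b), and the second on any ball of constant radius. Outside a large enough ball, the second follows from the first.

Each $h_j$ is distributed as $\chi^2_n/(\chi^2_n+\chi^2_{m-n})$ with independent chi-square variables, so $P(h_j>3/5)\le e^{-cm}$. By (b), $h_j\le C\|X_j\|^2/m$. For fixed $J$ and $\eta>0$, Chernoff's bound gives
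$$P\Big(\sum_{j\in J}\|X_j\|^2>\eta mn\Big)\le2^{|J|n/2}e^{-\eta mn/4}.$$
Choose $\eta$ small, then decrease $c_0$ and sum over $J$. This proves (c). □

A point $x^*$ with residual $r^*$ solves [L1] if and only if some $y^*$ satisfies
$$X^Ty^*=0,\qquad \|y^*\|_\infty\le1,\qquad y_j^*r_j^*=|r_j^*|\ \text{ for all }j. \tag{1}$$
Almost surely any $n$ rows of $X$, and any $n+1$ rows of $[X\ b]$, are linearly independent. Also, almost surely no entry of $X_S^{-T}X_{S^c}^T\sigma$ has modulus one, for any $S$ of size $n$ and any sign vector $\sigma$. Hence $x^*$ and $y^*$ are unique, the set $S^*=\{j:r_j^*=0\}$ has $n$ elements, and $|y_j^*|<1$ on $S^*$.

**Lemma 2** *Let $\eta=m^{-3}$. On $\mathcal D$, outside an event of probability $C/m$,*
$$|r_j^*|>\eta\quad(j\notin S^*),\qquad |y_j^*|<1-\eta\quad(j\in S^*). \tag{2}$$

*Proof:* Fix all data except $b_j$. If $r_j^*>0$, then $x^*$ remains optimal when $b_j$ decreases. By uniqueness, the values of $b_j$ for which $0<r_j^*\le\eta$ lie, up to a null set, in an interval of length $\eta$. Negative residuals are treated likewise. So the first condition fails with probability at most $Cm\eta$.

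Let $\mathcal A_j$ be the event that $\mathcal D$ holds, $j\in S^*$ and $|y_j^*|\ge1-\eta$. Multiplying $(X_j,b_j)$ by $e^\theta$, with $\theta\ge0$, preserves $x^*$ and divides $y_j^*$ by $e^\theta$. The images of $\mathcal A_j$ for $\theta=0,2\eta,4\eta,\dots$ are therefore disjoint up to null sets.

If $\theta\le1/m$, this map expands volume and changes the logarithm of the density by at most $C\theta(1+\|X_j\|^2+b_j^2)\le C$. Each such image thus has probability at least $cP(\mathcal A_j)$. It follows that $P(\mathcal A_j)\le Cm\eta$. Now sum over $j$. □

### 2.2 M-Estimators with Several Thresholds

Let $\nu$ be the power of two with $n/m\le\nu<2n/m$, and let $K=\lceil6\log_2m\rceil$. For $0\le k\le K$ define
$$\delta_k=2^{-k},\qquad \varepsilon_k=\min\{1,\delta_k/\nu\},\qquad \gamma_k=\delta_k\varepsilon_k^2,$$
$$\omega_k(a)=\frac{\varepsilon_k}{\delta_k}\min\left\{\Big(\frac{\delta_k}{a}\Big)^{3/2},\Big(\frac{\delta_k}{a}\Big)^{3}\right\}. \tag{3}$$
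Let $a_k(t)$ be the largest power of two not exceeding $\min\{1,\max\{|t|,\gamma_k\}\}$. Put
$$w_k(t)=\beta_k\,\omega_k(a_k(t)),\qquad \psi_k(t)=\int_0^tw_k(u)\,du,$$
where $\beta_k$ is chosen so that $\psi_k(1)=1$. We have $\gamma_k\omega_k(\gamma_k)=1$, and $a\omega_k(a)$ falls by a factor of at least $\sqrt2$ when $a$ doubles. Hence $1/5\le\beta_k\le1$. Note that $\psi_0(t)=t$.

*Stage $k$* consists of the parameters $\tau\in[k-1,k]$. In this stage we use
$$\psi=\psi_\tau=(k-\tau)\psi_{k-1}+(\tau-k+1)\psi_k,$$
and its slope $w$ is the same combination of $w_{k-1}$ and $w_k$. The slope is positive, piecewise constant and nonincreasing in $|t|$. So the loss $\rho_\tau(t)=\int_0^t\psi_\tau$ is a nonnegative combination of $t^2$ and $O(L)$ Huber functions $\phi(t,2^{-i})$.

Within a stage we drop the index from $\delta_k,\varepsilon_k,\gamma_k$ and write
$$q=\psi_k-\psi_{k-1},\qquad d(t)=|t|+\gamma .$$
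The *bins* are the sets on which $a_k$ is constant. They are $\{|t|<2\gamma\}$, the sets $\{a\le|t|<2a\}$ for $a=2\gamma,4\gamma,\dots,1/2$, and the outer bin $\{|t|\ge1\}$. There are $O(L)$ bins, and their endpoints are called *knots*. On a bin $B$, the functions $a_k$ and $w$ have constant values $a_B$ and $w_B$. Both $\psi$ and $q$ are linear combinations of $t$ and $\operatorname{sign}t$ there.

**Lemma 3** *The following hold with absolute constants.*

*(a) $\min\{1,|t|\}\le|\psi(t)|\le\max\{1,|t|\}$.*

*(b) $w(t)\asymp\omega_k(\min\{1,d(t)\})$. In particular, there is $\kappa$ such that $w(t)\le\kappa w(t')$ whenever $1/3\le d(t)/d(t')\le3$.*

*(c) $1-|\psi(t)|\le Cw(t)d(t)$ and $|q(t)|\le Cw(t)d(t)$.*

*(d) With $M=m\varepsilon\delta^2$, every bin satisfies*
$$(m+nw_B)a_B\cdot w_Ba_B^2\asymp M. \tag{4}$$

*Proof:* Part (a) holds because $\psi$ is odd, concave on $[0,\infty)$, and equal to $1$ at $1$. For (b), both $a_k(t)$ and $a_{k-1}(t)$ are comparable to $\min\{1,d(t)\}$, and $\omega_{k-1}\asymp\omega_k$.

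For $0\le t\le1$ and $i\in\{k-1,k\}$, summing a geometric series gives $0\le1-\psi_i(t)\le Cw(t)d(t)$. For $t\ge1$ we have $\psi_i(t)=1+w_i(t)(t-1)$. This proves (c).

If $a_B\ge\delta$, then $w_B\asymp\varepsilon\delta^2/a_B^3$ and $nw_B\le Cn/\nu\le Cm$, which gives (4). If $a_B<\delta$, then $\varepsilon=\delta/\nu$ and $nw_B\ge cm$. The left side of (4) is then comparable to $nw_B^2a_B^3\asymp n\varepsilon^2\delta\asymp M$. □

Relation (4) is the reason for the exponents in (3). The factor $(m+nw_B)a_B$ will turn out to estimate the number of residuals in $B$.

Let $x(\tau)$ minimize $\sum_j\rho_\tau(r_j)$, and let $r=r(\tau)$ be its residual. Thus $x(0)$ is the least squares estimator. Apply functions to vectors componentwise, and put $y=\psi(r)$, $w_j=w(r_j)$ and $W=\operatorname{diag}(w_j)$. The M-estimator is characterized by $X^Ty=0$.

By strong convexity the path is Lipschitz in $\tau$. For almost every $\tau$, the derivative of $r$ is
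$$\dot r=-X(X^TWX)^{-1}X^Tq(r). \tag{5}$$
Knots cause no difficulty, since the derivative of $r_j$ vanishes almost everywhere on the set where $r_j$ is a knot. We take (5) as the definition of $\dot r$ for every noninteger $\tau$. Since $W^{1/2}\dot r$ is an orthogonal projection of $-W^{-1/2}q(r)$, Lemma 3(c) gives
$$\sum_jw_j\dot r_j^2\le C\mathcal E,\qquad \mathcal E=\sum_jw_jd(r_j)^2. \tag{6}$$
The *speed* of the path is
$$v(\tau)=\max_j\frac{|\dot r_j|}{d(r_j)} .$$

**Lemma 4** *(a) If $X$ has rank $n$ and $\|r(0)\|\le m$, then $\|r(\tau)\|\le m^C$ and $v(\tau)\le m^C$, with $C$ absolute.*

*(b) On $\mathcal D$ we have $\|x(\tau)\|\le C_1$ and $\|r(\tau)\|\le C_1\sqrt m$ for a constant $C_1$. Moreover, at least $cm$ residuals have modulus at least $c_0/2$.*

*Proof:* All slopes and all $\gamma_k$ lie in $[m^{-C},m^C]$. Comparing the losses at $x(\tau)$ and $x(0)$ bounds $\|r(\tau)\|$, and (6) then bounds the speed.

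Lemma 3(a) gives $|t|-1/2\le\rho_\tau(t)\le|t|+t^2/2$. On $\mathcal D$, comparison with $x=0$ therefore gives $\|r\|_1\le Cm$. The two norm bounds follow from Lemma 1(a) and (b). Since $\|r\|_1\ge c_0m$, the last assertion follows from the Cauchy–Schwarz inequality. □

### 2.3 Connections between the Two Estimators

**Lemma 5** *If $\mathcal D$ and* (2) *hold, then $|r_j(K)|<\delta_K/2$ for $j\in S^*$, and $|r_j(K)|>\delta_K$ for $j\notin S^*$.*

*Proof:* At $\tau=K$ we have $\delta\le m^{-6}$ and $\varepsilon\le m^{-5}$. The identity $(y-y^*)^T(r-r^*)=0$ can be written as
$$\sum_j(|r_j|-y_j^*r_j)+\sum_j(|r_j^*|-y_jr_j^*)=\sum_j|r_j|(1-|y_j|).$$
On the right, the terms with $|r_j|\ge1$ are nonpositive. The others are at most $C\varepsilon\delta$, by Lemma 3 and the inequality $a^2\omega_K(a)\le\varepsilon\delta$.

On the left, only terms of the second sum with $|r_j|>1$ can be negative. The outer slope is at most $C\varepsilon\delta^2$, so these negative terms have total modulus at most $C\varepsilon\delta^2\|r^*\|_1\|r\|_\infty\le Cm\varepsilon\delta$. Hence every term on the left is at most $Cm\varepsilon\delta$.

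For $j\in S^*$, (2) now gives $|r_j|\le Cm^4\varepsilon\delta<\delta/2$. For $j\notin S^*$, it gives $1-|y_j|\le Cm^4\varepsilon\delta<\varepsilon/5$. Since $1-\psi(\delta)\ge\psi(2\delta)-\psi(\delta)\ge\varepsilon/5$, this forces $|r_j|>\delta$. □

## 3 The Clark–Osborne and Madsen–Nielsen Algorithms

The Clark–Osborne algorithm starts with all $m$ residuals in the quadratic part of Huber's function. For the data considered here it ends with $n$ of them there. Under its nondegeneracy assumption, one residual changes status per segment. It therefore makes at least $m-n$ solves, although each needs only an update of the previous factorization.

The Madsen–Nielsen algorithm can pass many segments at once. However, a residual that crosses the threshold changes its curvature from $1/\gamma$ to zero, so the Newton matrices before and after a step need not be comparable.

With the losses of Section 2.2, the matrices remain comparable as long as each residual moves by at most $d(r_j)/2$, however many knots are crossed. The number of steps is then governed by $\int v(\tau)\,d\tau$, which we estimate next.

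## 4 Further Results

Throughout this section $\tau$ is a fixed noninteger parameter and $x=x(\tau)$. Put
$$\alpha=\|x\|,\qquad g=Xx/\alpha .$$
Lemma 6 shows that $\alpha>0$ almost surely. Note that $g\perp y$.

By the Cauchy–Binet formula,
$$\det(X^TWX)=\sum_{|S|=n}\det(X_S)^2\prod_{j\in S}w_j .$$
For the analysis only, draw a set $S$, given the data, with probability proportional to its term in this sum. Differentiation with respect to $w_j$ shows that
$$P(j\in S\mid X,b)=w_jX_j(X^TWX)^{-1}X_j^T. \tag{7}$$

### 4.1 The Distribution of the M-Estimator

Let $E_y$ denote expectation over $m\times n$ matrices whose columns are independent standard normal vectors in $y^\perp$.

**Lemma 6** *For every Borel function $F\ge0$,*
$$EF(X,x,r)=\iint E_y\Big[F(X,x,r)\det(X^TWX)\prod_lf(X_lx-r_l)\Big]\frac{dx\,dr}{(2\pi\|y\|^2)^{n/2}}, \tag{8}$$
*where on the right $y$ and $W$ are functions of $r$. Consequently $(S,\alpha,r,g)$ has a density proportional to*
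$$\alpha^{n-1}\|y\|^{-n}\,Q\,e^{-\|g\|^2/2}\prod_lf(\alpha g_l-r_l)\prod_{l\in S}w_l \tag{9}$$
*with respect to $d\alpha\,dr\,dg$, where $dg$ is Lebesgue measure on $y^\perp$ and*
$$\frac{\|y_{S^c}\|^2}{\|y\|^2}\,\|g_S\|^2\le Q\le\|g_S\|^2. \tag{10}$$

*Proof:* For almost every $X$, the map $b\mapsto r$ is piecewise affine. On each piece,
$$\partial r_j/\partial b_j=w_jX_j(X^TWX)^{-1}X_j^T-1\ne0,$$
because the other rows span $\mathbb R^n$. So almost surely $X$ has rank $n$, $r\ne0$, and no residual is a knot. It suffices to prove (8) for continuous $F$ with compact support in the open set defined by these conditions.

For fixed $X$ of rank $n$, the map
$$(x,r)\mapsto(b,u)=(Xx-r,\;X^T\psi(r))$$
is a piecewise affine bijection with absolute Jacobian $\det(X^TWX)$. Write $(x_u,r_u)$ for the preimage of $(b,u)$. Integrate $EF(X,x_u,r_u)$ against a test function of $u$, change variables, and condition on $X^Ty$. This shows that for almost every $u$,
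$$EF(X,x_u,r_u)=\iint E\Big[F\det(X^TWX)\prod_lf(X_lx-r_l)\,\Big|\,X^Ty=u\Big]p_y(u)\,dx\,dr,$$
where $p_y$ is the $N(0,\|y\|^2I)$ density. Both sides are continuous in $u$, and $u=0$ gives (8).

Now use polar coordinates for $x$ and an orthonormal basis beginning with $x/\alpha$. In this basis $X=[g\ Z]$. Under $E_y$, the $n-1$ columns of $Z_S$ are independent, with covariance $V=I-y_Sy_S^T/\|y\|^2$. Therefore
$$E_Z\det[g_S\ Z_S]^2=(n-1)!\,Q,\qquad Q=g_S^T\operatorname{adj}(V)\,g_S .$$
Every eigenvalue of $\operatorname{adj}(V)$ is $1$ or $\|y_{S^c}\|^2/\|y\|^2$. This gives (9) and (10). □

Let $\mathcal G$ be the set of points $(S,\alpha,r,g)$ satisfying the following conditions:

- $\alpha\le C_1$, $\|r\|\le C_1\sqrt m$ and $\|g\|\le2\sqrt m$;
- at least $c_1m$ indices outside $S$ have $|y_l|\ge c_1$;
- at least $n/2$ indices in $S$, and at least $m/4$ outside $S$, have $|r_l|\le C_2$.

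**Lemma 7** *The constants $c_1,C_2$ can be chosen so that $P(\mathcal G\mid X,b)\ge1/8$ on $\mathcal D$. Hence every nonnegative function $Y$ of the data satisfies*
$$E[1_{\mathcal D}Y]\le8E[1_{\mathcal G}Y]. \tag{11}$$

*Proof:* The first condition holds on $\mathcal D$. Let $J$ consist of the indices whose residuals have modulus above some level. There is a number $\bar w$ such that the weights in $J$ are at most $\bar w$ and all others are at least $\bar w$. By (7),
$$E\big[\,|S\cap J|\mid X,b\big]=\operatorname{tr}H_1(H_1+H_2)^{-1}=n-\operatorname{tr}H_2(H_1+H_2)^{-1},$$
where $H_1,H_2$ are the contributions of $J,J^c$ to $X^TWX$. This quantity increases with $H_1$ and decreases with $H_2$ in the semidefinite order. Replacing all weights by $\bar w$ bounds it by $\sum_{j\in J}h_j$.

First take $J=\{j:|r_j|\ge c_0/2\}$, which has at least $cm$ elements. By Lemma 1(c) and Markov's inequality, $|S\cap J|>4|J|/5$ has conditional probability at most $3/4$. Otherwise the second condition holds, by Lemma 3(a).

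Next take $J=\{j:|r_j|>C_2\}$,with $C_2\ge2$ so large that $|J|\le c_0m$. Then $|S\cap J|>n/2$ has conditional probability at most $1/8$. Otherwise the third condition holds, since $m-n-c_0m\ge m/4$. □

### 4.2 The Number of Residuals in a Bin

We compare the values of (9) when one observation is moved. Fix $S$ and $j$, and let $T=S^c\setminus\{j\}$. Regard $y_T$ as a vector extended by zeros. The subscript $-j$ means that coordinate $j$ is deleted. Put
$$g^\circ=g_{-j}+g_jy_j\,y_T/\|y_T\|^2 .$$
This shear takes the constraint $g\perp y$ to $g^\circ\perp y_{-j}$, and
$$dg/\|y\|=dg_j\,dg^\circ/\|y_{-j}\| .$$

A *fiber* is obtained by fixing $(S,\alpha,r_{-j},g^\circ)$ and varying $(r_j,g_j)$. On a fiber, the conditional density is proportional to
$$\Psi=\|y\|^{1-n}\,Q\,e^{-\|g\|^2/2}\prod_lf(\alpha g_l-r_l)$$
with respect to $\mu(dr_j)\,dg_j$. Here $\mu=d\psi$ if $j\in S$, and $\mu$ is Lebesgue measure if $j\notin S$.

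**Lemma 8** *Let $z\in\mathcal G$. Let $z'$ be a point of the same fiber with $|r_j'|\le2$ and $1\le|g_j'|\le2$. Then*
$$\Psi(z)\le C\exp(-g_j^2/4+Cr_j^2)\,\Psi(z'). \tag{12}$$
*If also $|r_j|\le C_2$, then $|g_l'-g_l|\le1/4$ for every $l\ne j$ with $|r_l|\le2$.*

*Proof:* We have $\|y_T\|^2\ge cm$ and $\|y'\|^2\le\|y\|^2+4\le Cm$. Hence $\|y\|^{1-n}\le C\|y'\|^{1-n}$. The coordinates of $g$ in $S\setminus\{j\}$ do not change, so (10) gives $Q(z)\le C(1+g_j^2)Q(z')$.

The other coordinates change by
$$g'_{-j}-g_{-j}=\Delta\,y_T/\|y_T\|^2,\qquad \Delta=g_jy_j-g_j'y_j'. \tag{13}$$
Here $|\Delta|\le|g_j|(1+|r_j|)+4\le Cm$. The vector in (13) has norm at most $C|\Delta|/\sqrt m\le C\sqrt m$. Along the segment from $g_{-j}$ to $g'_{-j}$, (H2) bounds the gradient of
$$\tfrac12\|g_{-j}\|^2-\sum_{l\ne j}\log f(\alpha g_l-r_l)$$
by $C\sqrt m$. This function therefore changes by at most $C|\Delta|$.

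The remaining factor $e^{-g_j^2/2}f(\alpha g_j-r_j)$ is at most $Ce^{-g_j^2/2}$ at $z$, and at least $c$ at $z'$. Multiplying the bounds gives
$$\Psi(z)\le C(1+g_j^2)\exp\big(-g_j^2/2+C|g_j|(1+|r_j|)\big)\Psi(z'),$$
which implies (12).

If $|r_j|\le C_2$, then $|\Delta|\le C\sqrt m$. For $|r_l|\le2$, (13) then gives $|g_l'-g_l|\le C/\sqrt m\le1/4$. □

For $\Gamma\subset\mathbb R^2$, let $N(\Gamma)$ be the number of indices with $(r_j,g_j)\in\Gamma$. For an interval $I$, put $\lambda(I)=m|I|+n|\psi(I)|$, where bars denote length.

**Lemma 9** *(a) If $I\subset[-1,1]$, then $E[1_{\mathcal D}N(I\times\mathbb R)]\le C\lambda(I)$.*

*(b) If $I\subset[0,2]$, and $\Gamma$ is $I\times[1,2]$ or $I\times[-2,-1]$, then*
$$E\Big[\frac{1_{\mathcal D}}{1+N(\Gamma)}\Big]\le\frac{C}{\lambda(I)}.$$

*(c) For every $p>0$ there is $C_p$ such that on $\mathcal D$, outside an event of probability $m^{-p}$, we have $g_j^2\le C_p(L+r_j^2)$ for all $j$.*

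*Proof:* By (11), it suffices to work on $\mathcal G$.

The rectangle $[0,1]\times[1,2]$ has measure one under both versions of $\mu(dr_j)\,dg_j$. Average (12) over $z'$ in this rectangle. The result is that the normalized conditional density on a fiber is at most $C\exp(-g_j^2/4+Cr_j^2)$ at points of $\mathcal G$. Thus
$$P(\mathcal G,\ j\in S,\ r_j\in I)\le C|\psi(I)|\,P(j\in S),\qquad P(\mathcal G,\ j\notin S,\ r_j\in I)\le C|I| .$$
Summing over $j$ proves (a).

If $C_p$ is large and $g_j^2>C_p(L+r_j^2)$, the same density is at most $m^{-p-2}\exp(-g_j^2/8-r_j^2)$. The last exponential has bounded integral for both choices of $\mu$. This proves (c).

For (b), take $\Gamma=I\times[1,2]$; the other case is identical. Let $\Gamma'=I\times[5/4,7/4]$. Suppose that $z\in\mathcal G$ has $|r_j|\le C_2$, and that $z'$ is in the same fiber with $(r_j',g_j')\in\Gamma'$. The last assertion of Lemma 8 shows that $N(\Gamma')$ at $z'$ is at most $1+N(\Gamma)$ at $z$. Hence
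$$\frac{\Psi}{1+N(\Gamma)}(z)\le Ce^{-g_j^2/4}\,\frac{\Psi}{N(\Gamma')}(z').$$
Integrate over $z$, average over $z'$, and then integrate over the fibers with $j\in S$. We obtain
$$|\psi(I)|\;E\left[\frac{1\{\mathcal G,\ j\in S,\ |r_j|\le C_2\}}{1+N(\Gamma)}\right]\le C\,E\left[\frac{1\{(r_j,g_j)\in\Gamma'\}}{N(\Gamma')}\right],$$
with $0/0=0$.

Now sum over $j$. The right side becomes at most $C$, and on $\mathcal G$ at least $n/2$ indices contribute on the left. So $n|\psi(I)|\,E[1_{\mathcal G}/(1+N(\Gamma))]\le C$. The fibers with $j\notin S$ give the same inequality with $m|I|$ in place of $n|\psi(I)|$. Adding the two proves (b). □

### 4.3 The Speed of the Path

**Theorem 2** *Under* (H1) *and* (H2), *for every noninteger $\tau\in[0,K]$,*
$$E[1_{\mathcal D}\,v(\tau)]\le CL^{3/2}.$$

*Proof:* For a bounded bin $B$, let $I_1,I_2$ be the first and last thirds of its nonnegative part. For the outer bin, use the first and last thirds of $[1,2]$. Let $N_B$ be the smallest of the four counts $N(I_i\times[1,2])$ and $N(I_i\times[-2,-1])$. Put
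$$Y=\sum_B\frac{1}{(1+N_B)\,w_Ba_B^2}.$$
We have $\lambda(I_i)\asymp(m+nw_B)a_B$. So Lemma 9(b) and (4) give
$$E[1_{\mathcal D}Y]\le CL/M. \tag{14}$$

By Lemma 9(a) and (4), each bounded bin contributes at most $CM$ to $E[1_{\mathcal D}\mathcal E]$. On $\mathcal D$, the outer bin contributes at most $C\varepsilon\delta^2\|r\|^2\le CM$ to $\mathcal E$. Thus
$$E[1_{\mathcal D}\mathcal E]\le CLM. \tag{15}$$

It remains to pass from the Euclidean bound (6) to individual residuals. Let $\sigma=\operatorname{sign}r$, and use a subscript $B$ to select the indices with $r_j\in B$. Decompose
$$\dot r_B=u^B+u^{B,\perp},$$
where $u^B$ lies in $U_B=\operatorname{span}\{\sigma_B,r_B,g_B\}$ and $u^{B,\perp}$ is orthogonal to $U_B$.

*The component orthogonal to $U_B$.* Condition on $(x,r,g)$. Let $R$ be an orthogonal matrix that is block diagonal with respect to the bins and fixes each $U_B$ pointwise. Then $R$ commutes with $W$ and fixes $y$, $g$ and $q(r)$.

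The substitution $X\mapsto RX$ preserves the Gaussian law in (8), the vector $Xx$, and $\det(X^TWX)$. Hence it preserves the conditional law of $X$. By (5), it replaces $\dot r$ by $R\dot r$. So $u^{B,\perp}$, when nonzero, has a uniformly distributed direction in $U_B^\perp$.

If this space is nontrivial, its dimension $D$ is at least $\max\{1,4N_B-3\}\ge(1+N_B)/2$. The square of a coordinate of a uniform unit vector in it exceeds $t/D$ with probability at most $2e^{-t/2}$. For any fixed $p$, outside an event of probability $m^{-p}$, we therefore have
$$|u_j^{B,\perp}|^2\le\frac{CL}{1+N_B}\,\|\dot r_B\|^2 \tag{16}$$
for all bins and all their indices.

*The component in $U_B$.* Write $u_j^B=\sigma_j\ell(|r_j|)+\theta g_j$, with $\ell$ affine. Suppose first that $N_B\ge1$, and put $\zeta=\|\dot r_B\|/\sqrt{N_B}$. Each of the four rectangles contains an index with $|u_j^B|\le\zeta$.

The two indices belonging to $I_i$ have values of $g_j$ of opposite signs. A convex combination of them therefore gives $t_i\in I_i$ with $|\ell(t_i)|\le\zeta$. Interpolation between $t_1$ and $t_2$ yields $|\ell(t)|\le6\zeta\max\{1,t\}$ for nonnegative $t\in B$. Any one of the four indices then gives $|\theta|\le13\zeta$. On the event in Lemma 9(c), it follows that
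$$|u_j^B|^2\le\frac{CL\max\{1,r_j^2\}}{1+N_B}\,\|\dot r_B\|^2. \tag{17}$$
If $N_B=0$, this inequality is immediate.

*Conclusion.* For $r_j\in B$ we have $d(r_j)\ge a_B\max\{1,|r_j|\}$. Also $\|\dot r_B\|^2\le C\mathcal E/w_B$, by (6). So (16) and (17) give
$$v(\tau)^2\le CL\,\mathcal E\,Y$$
on $\mathcal D$, outside an event of probability $2m^{-p}$. On $\mathcal D$ we always have $v(\tau)\le m^C$, by Lemma 4(a). For $p$ large, the exceptional event therefore contributes at most one to the expectation. Finally, (14), (15) and the Cauchy–Schwarz inequality give
$$E[1_{\mathcal D}v(\tau)]\le1+C\sqrt L\,\sqrt{LM}\,\sqrt{L/M}\le CL^{3/2}.\qquad\square$$

## 5 An Extension of the Madsen–Nielsen Algorithm

The algorithm maintains a point $\bar x$ whose residual $\bar r$ satisfies
$$\|\bar r-r(\tau)\|_\infty\le\gamma_K/100 \tag{18}$$
for the current parameter $\tau$.

### 5.1 Computing an M-Estimator

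A *trial* attempts to move from $\tau$ to a parameter $\tau'>\tau$ in the same stage. Put $d_j=d(\bar r_j)$, and let $J_j$ be the window $[\bar r_j-d_j/2,\ \bar r_j+d_j/2]$.

Let $\bar w_j$ be the largest slope of $\psi_{\tau'}$ on $J_j$. Let $\tilde\psi_j$ agree with $\psi_{\tau'}$ on $J_j$, and continue linearly with slope $\bar w_j$ on both sides. Put $\bar W=\operatorname{diag}(\bar w_j)$. Starting at $\bar x$, perform $\lceil C_*L\rceil$ modified Newton steps
$$x\leftarrow x-(X^T\bar WX)^{-1}X^T\tilde\psi(Xx-b). \tag{19}$$
The absolute constant $C_*$ is fixed in the next proof. The trial is *accepted* if the final residual $\hat r$ satisfies $|\hat r_j-\bar r_j|\le d_j/4$ for all $j$.

**Lemma 10** *Suppose that $X$ has rank $n$, $\|r(0)\|\le m$, and* (18) *holds. The output of an accepted trial satisfies* (18) *at $\tau'$. The trial is accepted whenever $\int_\tau^{\tau'}v\le1/10$.*

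*Proof:* By Lemma 3(b), all slopes of $\tilde\psi_j$ lie in $[\bar w_j/\kappa,\bar w_j]$. So the equation $X^T\tilde\psi(Xx-b)=0$ has a unique solution $\tilde x$, with residual $\tilde r$.

Let $H=X^T\bar WX$. A step (19) multiplies $x-\tilde x$ by $I-H^{-1}H'$, where $H'$ is formed from secant slopes and satisfies $H/\kappa\preceq H'\preceq H$. The error thus contracts by the factor $1-1/\kappa$ in the norm defined by $H$. Initially it is at most $\kappa\|\bar W^{-1/2}\psi_{\tau'}(\bar r)\|\le m^C$, by Lemma 4(a). A sufficiently large absolute $C_*$ therefore ensures
$$\|\hat r-\tilde r\|_\infty\le\gamma_K/100\le\min_jd_j/100 .$$

If the trial is accepted, every $\tilde r_j$ lies in $J_j$. Then $\tilde x$ satisfies the unmodified optimality condition, so $\tilde r=r(\tau')$.

Conversely, suppose that $\int_\tau^{\tau'}v\le1/10$. Gronwall's inequality gives
$$|r_j(\tau')-r_j(\tau)|\le(e^{1/10}-1)\,d(r_j(\tau)).$$
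With (18), this implies $|r_j(\tau')-\bar r_j|\le d_j/8$. Hence $x(\tau')$ solves the modified equation, so $\tilde r=r(\tau')$. The trial is then accepted, because $1/8+1/100<1/4$. □

### 5.2 Reduction of the Thresholds and Stopping Criterion

The parameter is advanced by bisection.

```
ADVANCE(τ, τ′):
    make a trial from τ to τ′
    if it is accepted, replace x̄ by its output
    else
        ADVANCE(τ, (τ+τ′)/2)
        ADVANCE((τ+τ′)/2, τ′)
```

The complete algorithm is as follows.

1. Compute the least squares estimator $\bar x=x(0)$. Report failure if $X$ has rank below $n$ or $\|r(0)\|>m$.
2. For $k=1,\dots,K$, call ADVANCE$(k-1,k)$.
3. Let $S$ index the $n$ residuals of $\bar x$ of smallest modulus. Report failure if $X_S$ is singular. Otherwise compute
$$x=X_S^{-1}b_S,\qquad y_{S^c}=\operatorname{sign}(Xx-b)_{S^c},\qquad y_S=-X_S^{-T}X_{S^c}^Ty_{S^c}.$$
4. Return $(x,y)$ if $\|y_S\|_\infty\le1$. Otherwise report failure.

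Step 3 takes two solves with the matrix $X_S^TX_S$. The algorithm uses no knowledge of $f$, $\Sigma$ or $x^\circ$.

### 5.3 Finite Convergence

*Proof of Theorem 1:* Any returned pair satisfies (1), so it is optimal.

Suppose that Step 1 is passed, and let $V_k=\int_{k-1}^kv(\tau)\,d\tau$. By Lemma 10, condition (18) is maintained, and the integral of $v$ over each rejected interval exceeds $1/10$. Intervals at the same depth of the recursion have disjoint interiors. So at most $10V_k$ of them are rejected in stage $k$.

By Lemma 4(a), the depth is $O(L)$. Each rejection creates two trials, and each trial takes $O(L)$ solves. The total number $\mathcal N$ of solves therefore satisfies
$$\mathcal N\le CL\sum_{k=1}^K(1+LV_k). \tag{20}$$
In particular, $\mathcal N\le m^C$ for all data.

On $\mathcal D$, Step 1 is passed. Since $K=O(L)$, Theorem 2, Fubini's theorem and (20) give
$$E[1_{\mathcal D}\mathcal N]\le CL^{9/2}. \tag{21}$$
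If (2) also holds, Lemma 5 and (18) show that Step 3 selects $S^*$. The algorithm then returns $(x^*,y^*)$. By Lemma 2, the probability of failure is at most $P(\mathcal D^c)+C/m$.

The law of large numbers and Lemma 1 give $P(\mathcal D^c)\to0$. Markov's inequality and (21) give $P(\mathcal D,\ \mathcal N>L^5)\le CL^{-1/2}$. This proves (a).

If $f$ has moments of all orders, the centered sum $\sum_j(\xi_j^2-E\xi_j^2)$ has $2p$th moment $O(m^p)$ for every positive integer $p$. Hence $P(\mathcal D^c)=O(m^{-p})$ for every $p$. Together with $\mathcal N\le m^C$ and (21), this proves (b). □

## 6 Conclusions

Under (H1) and (H2), the exact ℓ₁ estimator can be computed with high probability from polylogarithmically many weighted least squares problems. This holds even when the number of regressors is proportional to the number of observations. Following the Huber path segment by segment takes at least $m-n$ solves on the same data.

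The theorem concerns the variant with several thresholds, and gives no bound for the original Madsen–Nielsen algorithm. It counts linear systems in exact arithmetic, and we have not tested the method numerically. The proof uses the centered Gaussian design both in the density (8) and in the rotation argument. Other designs, including those with an intercept, and errors of infinite variance remain to be studied.
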